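# The Price of an Unknown Prior in Empirical Bayes Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior expected ranks are the optimal way to order $K$ noisily measured units when the distribution of the unit-level effects is known. We determine how much is lost when it is not. Each effect is the sum of a draw from a completely unknown distribution and a $N(0,\tau^2)$ random effect, and it is observed with a known standard error. Suppose that the standard errors are unequal and that the most precise units, whose shrinkage factor is $B$, form a fixed share of the sample. For $\tau>0$, we show that the minimax regret against the Bayes ranking has exact order $K^{-B(2-B)}(\log K)^{-2}$, both for percentile estimates and for integer rankings. For $\tau=0$, where the prior is unrestricted, the two orders are $1/\log K$ and $1/\sqrt{\log K}$. No tail condition is needed. The results rest on an exact identity for the effect of the prior on posterior expected percentiles. A procedure that does not know $\tau$ attains these rates within one logarithmic factor. By contrast, percentile estimates based on the nonparametric maximum likelihood estimator can converge logarithmically even when the prior is normal.

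## 1 Introduction

League tables of hospitals, schools and neighborhoods are built from estimates of very different precision. The standard way to allow for this is to treat the unit-level effects as draws from a common distribution $G$ and to report their posterior expected ranks (Laird and Louis, 1989; Shen and Louis, 1998; Lin et al., 2006). This is optimal under squared-error loss for ranks when $G$ is known. In practice $G$ is estimated, and it enters the answer twice: it is the prior for each unit, and it is the population against which that unit is ranked.

Henderson and Hartman (2025) make the second role explicit through the *population percentile* of a unit. For normal random effects $v_k$ and arbitrary means $\mu_k$, they derive an unbiased estimate of ranking risk and use it to tune a parametric family of rules. They leave two extensions open. One is to rank the unit-level means $\mu_k+v_k$, with a nonparametric model for the distribution of the $\mu_k$. The other is to let the random effects follow a normal mixture. Both lead to a prior $G=H*N(0,\tau^2)$ with $H$ unknown. Both also raise the question behind their work: how close can a data-driven ranking come to the best possible one when no parametric model is trusted?

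For estimating the effects themselves, the answer is known. Under tail conditions the regret is $1/K$ up to logarithms (Jiang and Zhang, 2009; Chen and Wu, 2026), and the same holds for polynomial functions of the effects (Kang et al., 2026). Recovering an unrestricted $G$ is logarithmically slow (Carroll and Hall, 1988). The closest work to ours is Kim and Sen (2026). They study the priors $H*N(0,\tau^2)$ of Magder and Zeger (1996) and obtain polynomial rates for prior and posterior densities, but they do not treat ranks. For ranking, Gu and Koenker (2021, 2023) develop nonparametric empirical Bayes methods, and Kenney (2019) studies consistency. Coey and Hung (2022) and Chen et al. (2025) bound the regret of selection rules whose utility is linear in the effects. We know of no published minimax rate for rank loss against the Bayes rule of an unknown nonparametric prior.

We find these rates. Under the design conditions of Section 2, with $B$ the shrinkage factor of the most precise units, they are as follows.

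| | $\tau>0$ | $\tau=0$ |
|---|---|---|
| Percentile estimates | $K^{-B(2-B)}(\log K)^{-2}$ | $(\log K)^{-1}$ |
| Integer rankings | $K^{-B(2-B)}(\log K)^{-2}$ | $(\log K)^{-1/2}$ |

The squared error in estimating $G$ cannot decay with an exponent better than $B$. Since $B<B(2-B)<1$, ranking is strictly easier than estimating the prior and strictly harder than estimating the effects.

Section 2 sets out the model and states the main theorem. Section 3 gives the identity behind it and the procedures that attain the rates. Section 4 describes the least favorable priors, Section 5 adds covariates, and Section 6 discusses limitations. Proofs are in the appendices.

## 2 Statistical Model and the Regret of Percentiling Procedures

### 2.1 Statistical Model

We observe

$$Y_k=\theta_k+e_k,\qquad \theta_k=\mu_k+v_k,\qquad k=1,\dots,K,\tag{1}$$

where $\mu_k\sim H$, $v_k\sim N(0,\tau^2)$ and $e_k\sim N(0,\sigma_k^2)$ are mutually independent and the $\sigma_k$ are known. The law $G$ of $\theta_k$ belongs to

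$$\mathcal G_\tau=\{H*N(0,\tau^2): H\text{ is any distribution on }\mathbb R\}.$$

This class contains every normal mixture whose component variances are at least $\tau^2$. It shrinks as $\tau$ grows, and $\mathcal G_0$ contains all distributions.

Fix $0<\underline\sigma\le\bar\sigma<\infty$ and $\gamma>0$. Put

$$\sigma_*^2=\underline\sigma^2+1/\log K,\qquad \mathcal S=\{k:\sigma_k\le\sigma_*\},\qquad n=|\mathcal S|,$$

so that $\mathcal S$ is the set of most precise units. We use two conditions.

- **(D1)** All $\sigma_k$ lie in $[\underline\sigma,\bar\sigma]$, and $n\ge\sqrt K$.
- **(D2)** At least $\gamma K^2$ unordered pairs satisfy $|\sigma_j-\sigma_k|\ge\gamma$.

Condition (D1) is assumed throughout. Condition (D2) is needed only in the lower bounds for integer rankings. Define

$$s_k^2=\tau^2+\sigma_k^2,\qquad B_k=\tau^2/s_k^2,\qquad \lambda_k^2=B_k\sigma_k^2,\qquad \kappa_k^2=\tau^2+\lambda_k^2=s_k^2B_k(2-B_k).$$

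The symbols $s,B,\lambda,\kappa$ denote these quantities at $\sigma_k=\underline\sigma$, and $\alpha=B(2-B)$. We write $\phi_t$ for the $N(0,t^2)$ density and $\varphi_F$ for the characteristic function of $F$. Positive constants $c,C$ depend only on $\tau,\underline\sigma,\bar\sigma,\gamma$. Bounds hold once $K$ exceeds a threshold depending on the same quantities.

### 2.2 Population Percentiles

Let $\iota(x)=I(x>0)+\frac12I(x=0)$. The percentile and the population percentile of unit $k$ are

$$\mathrm{perc}_k=\frac{1+\sum_{j\ne k}\iota(\theta_k-\theta_j)}{K+1},\qquad \rho_k=G(\theta_k),$$

where $G(x)=\int\iota(x-\theta)\,dG(\theta)$. Ties therefore receive midranks, which matters only when $\tau=0$.

Write $\mathrm{PEP}_k=E(\mathrm{perc}_k\mid\mathbf Y)$ and $R_k^G(y)=E(\rho_k\mid Y_k=y)$, and let $f_k^G$ be the density of $Y_k$. Given $Y_k=y$ and $\mu_k=\mu$, the effect $\theta_k$ is normal with mean $m(\mu)=B_ky+(1-B_k)\mu$ and variance $\lambda_k^2$. Hence

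$$R_k^G(y)f_k^G(y)=\iint\phi_{s_k}(y-\mu)\,\Phi\Big(\frac{m(\mu)-\mu'}{\kappa_k}\Big)\,dH(\mu)\,dH(\mu'),\tag{2}$$

with $\Phi(\cdot/0)=\iota$. When $H$ is a point mass, $R_k^G$ is the posterior expected population percentile of Henderson and Hartman (2025).

### 2.3 Loss Functions and Minimax Regret

The percentile squared-error loss of a report $A_1,\dots,A_K$ is

$$\mathrm{PSEL}(A)=\frac1K\sum_{k=1}^K(\mathrm{perc}_k-A_k)^2 .$$

*Percentile estimates* may be any numbers in $[0,1]$. An *integer ranking* is reported as a permutation of $\frac1{K+1},\dots,\frac K{K+1}$.

The *posterior regret* of a report is its expected loss given $\mathbf Y$ under the true $G$, minus the least such loss among reports of the same type. The *regret* is the expectation of the posterior regret. The benchmark is thus the Bayes rule that knows $G$ and uses all the data. Let $\mathcal R_K^{\rm est}(\tau)$ and $\mathcal R_K^{\rm rank}(\tau)$ be the minimax regrets over $\mathcal G_\tau$ for the two types of report, with randomized procedures allowed.

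**Theorem 1.** *(a) If $\tau>0$, then*

$$c\,\frac nK\,\frac{K^{-B(2-B)}}{(\log K)^2}\ \le\ \mathcal R_K^{\rm est}(\tau)\ \le\ C\,\frac{n^{-B(2-B)}}{(\log K)^2}.$$

*The upper bound also holds for $\mathcal R_K^{\rm rank}(\tau)$, and under (D2) so does the lower bound.*

*(b) If $\tau=0$, then $\mathcal R_K^{\rm est}(0)\asymp1/\log K$. Under (D2), $\mathcal R_K^{\rm rank}(0)\asymp1/\sqrt{\log K}$.*

The bounds in (a) agree up to constants when $n\asymp K$. This happens, for example, when the standard errors are determined by within-unit sample sizes drawn from a fixed bounded distribution. They agree up to logarithms when the $\sigma_k$ are drawn from a density that is positive and continuous at its lower endpoint $\underline\sigma$.

Some condition like (D2) is necessary. With equal standard errors, ranking the $Y_k$ is optimal for every $G$, so $\mathcal R_K^{\rm rank}=0$.

## 3 Ranking with an Estimated Prior

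### 3.1 An Identity for Posterior Expected Percentiles

Fix a unit $k$, a value $y$, and priors $G_0,G_1\in\mathcal G_\tau$ with mixing distributions $H_0,H_1$. Write $f_i=f_k^{G_i}(y)$ and $R_i=R_k^{G_i}(y)$. A bar denotes the average over $i=0,1$. Let

$$\Delta_k=(G_1-G_0)*\phi_{\lambda_k}$$

be the smoothed difference of the distribution functions, with no smoothing if $\tau=0$. Put $\|\Delta\|_*=\sup_{|b-a|\le1}|\int_a^b\Delta|$.

**Theorem 2.** *For every $\tau\ge0$,*

$$\begin{aligned}R_1-R_0={}&-\frac{\tau^2}{\sigma_k^2}\int\frac{\phi_{s_k}(y-\mu)}{\bar f}\,\Delta_k(m(\mu))\,d\bar H(\mu)+\frac{s_k^2}{\sigma_k^2}\int\frac{J(\mu)}{\bar f}\,d\bar H(\mu)\\&+\big\{\bar H((-\infty,y])-\bar R\big\}\frac{f_1-f_0}{\bar f}.\end{aligned}\tag{3}$$

*Here $J(\mu)=\int_\mu^\infty\phi_{s_k}'(y-t)\Delta_k(m(t))\,dt$ for $\mu>y$. For $\mu\le y$, the integral $\int_\mu^\infty$ is replaced by $-\int_{-\infty}^\mu$. Moreover,*

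$$|J(\mu)|\le\phi_{s_k}(y-\mu)\,\min\big\{\|\Delta_k\|_\infty,\ C(1+|y-\mu|)\|\Delta_k\|_*\big\}.\tag{4}$$

The last term of (3) is controlled by the marginal density, which is easy to estimate. By (4), the first two terms are bounded by posterior averages, so a small marginal density does not inflate them. They involve $H_1-H_0$ only after smoothing with variance $\kappa_k^2$, while the data reveal it after smoothing with variance $s_k^2$. The ratio of these two variances is $B_k(2-B_k)$, which explains the exponent. At $\tau=0$ the two roles of the prior cancel in the first term, and the weaker norm $\|\cdot\|_*$ governs the error.

### 3.2 Estimating the Prior

We use a minimum distance estimator, in the tradition of Deely and Kruse (1968), with a distance chosen to match (3). For each $k\in\mathcal S$, add independent $N(0,\sigma_*^2-\sigma_k^2)$ noise to $Y_k$. This gives $n$ independent draws from $F_G=G*N(0,\sigma_*^2)$. Let $F_n$ be their empirical distribution.

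With $\Omega_\tau=\{\log n/(\tau^2+\underline\sigma^2)\}^{1/2}$, define

$$d_1(F,F')=\sup_{\text{intervals }I}\big|\sqrt{F(I)}-\sqrt{F'(I)}\big|,$$

$$d_{2,\tau}(F,F')^2=\int_0^{\Omega_\tau}|\varphi_F(\omega)-\varphi_{F'}(\omega)|^2\,\frac{\Omega_\tau\,d\omega}{\{1+\Omega_\tau(\Omega_\tau-\omega)\}^2},$$

and $D_\tau=\max\{d_1/\sqrt{\log n},\,d_{2,\tau}\}$. The weight in $d_{2,\tau}$ integrates to at most one.

Let $\tilde G$ minimize $D_\tau(F_n,F_G)$ over $\mathcal G_\tau$ to within $n^{-1/2}$. The sublevel sets of this criterion are convex in $H$. To ensure some mass near every observation, set

$$\hat G=(1-K^{-1})\,\tilde G+K^{-2}\sum_{k=1}^KN(Y_k,\tau^2).\tag{5}$$

The percentile estimates are $S_k=R_k^{\hat G}(Y_k)$, and the integer ranking sorts the $S_k$. All choices can be made measurably by restricting $H$ to finitely supported laws with rational atoms and weights.

### 3.3 Adapting to the Random Effects Variance $\tau^2$

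The value of $\tau$ is not identified, since $H$ may itself have a normal component. We therefore take the smoothest prior that is compatible with the data. This idea is due to Donoho (1988), and Kim and Sen (2026) use a version of it in this model.

Let $\hat\tau^2$ be the largest multiple of $1/\log n$ in $[0,\log n]$ for which some $\tilde G\in\mathcal G_{\hat\tau}$ satisfies

$$\sup_{t\ge0}D_t(F_n,F_{\tilde G})\le(3+1/\underline\sigma)\sqrt{\log n/n}.\tag{6}$$

Use this $\tilde G$ and $\hat\tau$ in (5). If (6) has no solution, use any prior.

**Theorem 3.** *The following regret bounds hold uniformly over $G\in\mathcal G_\tau$.*

*(a) For $\tau>0$ and both types of report, the regret is at most $Cn^{-\alpha}/(\log K)^2$ for the procedure of Section 3.2. It is at most $Cn^{-\alpha}/\log K$ for the adaptive procedure.*

*(b) For $\tau=0$ and both procedures, the regret is at most $C/\log K$ for percentile estimates and at most $C/\sqrt{\log K}$ for integer rankings.*

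### 3.4 Plugging in the Nonparametric Maximum Likelihood Estimator

The usual nonparametric estimate of the prior is the unrestricted maximum likelihood estimator $\check G$. It is nearly optimal for posterior means. However, (2) is quadratic in the prior, and the discreteness of $\check G$ produces a bias.

**Proposition 1.** *Let all $\sigma_k=\sigma$, and let $G=N(0,\tau^2)$ with $\tau>\sigma$. The percentile estimates $R_k^{\check G}(Y_k)$ have regret at least $c/(\log K)^4$.*

At the same prior, the adaptive procedure has regret $O(K^{-3/4})$, because $B>1/2$.

## 4 Least Favorable Settings

### 4.1 A Normal Prior with Diffuse Contamination

For $\tau>0$, the lower bound is attained arbitrarily close to the normal random effects model. Let $\Omega^2=\log K/s^2$ and $0<\epsilon\le1/2$, and take

$$H_\pm(d\mu)=(1-\epsilon)\,\delta_0(d\mu)+\epsilon\,\phi_\Omega(\mu)\{1\pm\sin(\Omega\mu)\}\,d\mu.\tag{7}$$

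Oscillating perturbations are standard in deconvolution (Carroll and Hall, 1988; Butucea and Tsybakov, 2008). What matters here is their interaction with the atom. The data cannot reliably determine the sign in (7), but the sign changes the population against which the units in the normal component are ranked.

Taking $\epsilon$ to be a power of $1/\log K$ keeps any fixed moment of $H_\pm$ bounded and costs only logarithms. Moment conditions therefore do not improve the exponent. The same pair also shows that $G$ cannot be estimated in squared supremum norm faster than $K^{-B}/(\log K)^2$.

### 4.2 A Tight Cluster with a Few Outliers

For $\tau=0$, let $h^{-2}=4\log K/\underline\sigma^2$. Let $g_-$ be a symmetric Schwartz density whose Fourier transform is supported in $[-1,1]$, and put $g_+(x)=g_-(x)(1+\cos2x)$. With $X_\pm\sim g_\pm$, take

$$G_\pm=(1-h)\,\mathrm{Law}(hX_\pm)+h\,\delta_1.\tag{8}$$

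The Bayes ranking weighs a unit's likely position within the cluster against its chance of being an outlier. The correct weight depends on $E|X_\pm-X_\pm'|$, where $X_\pm'$ is an independent copy, and the data cannot determine this quantity. Under (D2), the two Bayes rankings disagree on a fixed fraction of all pairs.

## 5 Application: Covariate-Adjusted Ranking

Consider the working model of Henderson and Hartman (2025), with an unknown random effects distribution:

$$Y_k=\mathbf x_k^T\boldsymbol\beta+\theta_k+e_k,\qquad\theta_k\sim G\in\mathcal G_\tau .$$

The aim is to rank the adjusted effects $\theta_k$. The benchmark now knows both $G$ and $\boldsymbol\beta$.

**Proposition 2.** *Suppose that the dimension $p$ of $\boldsymbol\beta$ is fixed, that $K^{-1}\sum_k\|\mathbf x_k\|^2$ is bounded, and that $\hat{\boldsymbol\beta}-\boldsymbol\beta=O_P(K^{-1/2})$. Round $\hat{\boldsymbol\beta}$ to the lattice $K^{-1/2}\mathbb Z^p$, and apply either procedure of Theorem 3 to the residuals. Then the posterior regret is $O_P$ of the corresponding bound in Theorem 3.*

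Least squares provides such an estimator when $G$ has finite variance and the covariates are centered and well conditioned, with the intercept absorbed into $G$. Estimating the regression coefficients therefore does not change the order of the bounds.

## 6 Discussion

The cost of an unknown prior in ranking is governed by the reliability of the best-measured units. A normal component in the effects, however small, changes this cost from logarithmic to polynomial. It also removes the difference in order between reporting percentile estimates and reporting an integer ranking.

Our results concern rates, and we have not studied the procedures numerically. The logarithmic factor in Theorem 1(a) is determined only when $n\asymp K$. We do not know whether the extra logarithm paid for adaptation is necessary.

The identity (3) relies on the prior of each unit being the population against which it is ranked. It does not cover priors that depend on $\sigma_k$, or the ranking of $v_k$ alone when $\mu_k$ is also random. Those problems, and losses that emphasize the extreme ranks, may have different exponents.

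## Appendix A. Deriving Regret Bounds from Score Errors

In this appendix $R_k$ means $R_k^G(Y_k)$. Given $\theta_k$, the quantity $(K+1)(\mathrm{perc}_k-\rho_k)$ equals $1-2\rho_k$ plus a sum of $K-1$ independent, centered, bounded variables. Also $R_k=E(\rho_k\mid\mathbf Y)$. The inequalities of Jensen and Hoeffding therefore give

$$E|\mathrm{PEP}_k-R_k|^q\le C_qK^{-q/2},\qquad q\ge1.\tag{9}$$

The posterior regret of percentile estimates $A$ is $K^{-1}\sum_k(A_k-\mathrm{PEP}_k)^2$.

For an integer ranking, $\sum_kA_k^2$ is constant. Moreover, $(K+1)\sum_kA_k\mathrm{PEP}_k$ equals $\sum_k\mathrm{PEP}_k$ plus, for each pair, the PEP of its higher-ranked member. The posterior regret is therefore

$$\frac2{K(K+1)}\sum_{j<k}|\mathrm{PEP}_j-\mathrm{PEP}_k|\;I\{A\text{ and PEP order }j,k\text{ oppositely}\}.\tag{10}$$

The next lemma is a margin argument of the kind used by Audibert and Tsybakov (2007) and Coey and Hung (2022). Here the margin condition holds automatically when $\tau>0$.

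**Lemma 1.** *For any scores $S_k$, let $\xi_k=|S_k-R_k|+|\mathrm{PEP}_k-R_k|$.*

1. *As percentile estimates, the scores have posterior regret at most $K^{-1}\sum_k\xi_k^2$.*
2. *The ranking that sorts them has posterior regret at most $2K^{-1}\sum_k\xi_k$.*
3. *If $\tau>0$, that ranking also has posterior regret at most $C(K^{-1}\sum_k\xi_k^2+U^2)$, where $U$ does not depend on the scores and $EU^2\le C/K$.*

*Proof.* Claim 1 is immediate. If $\mathrm{PEP}_j>\mathrm{PEP}_k$ but $S_j\le S_k$, then both $\mathrm{PEP}_j-\mathrm{PEP}_k$ and $|R_j-R_k|$ are at most $\xi_j+\xi_k$. With (10), this gives claim 2.

Let $\tau>0$, and let $g$ be the density of $G$. We have

$$(R_k^G)'(y)=\sigma_k^{-2}\,\mathrm{Cov}\{G(\theta_k),\theta_k\mid y\}.$$

Condition further on $\mu_k$. By Stein's lemma, the conditional covariance is $\lambda_k^2E\{g(\theta_k)\mid y,\mu_k\}$. The two conditional means both increase in $\mu_k$, so their covariance is nonnegative. By Jensen's inequality,

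$$(R_k^G)'(y)\ge B_k\frac{\int g(\theta)^2\phi_{\sigma_k}(y-\theta)\,d\theta}{f_k^G(y)}\ge B_kf_k^G(y).$$

Thus $R_k$ has a density bounded by $1/B_k\le C$.

Let $U=\sup_I|K^{-1}\sum_k\{I(R_k\in I)-P(R_k\in I)\}|$, with the supremum over intervals. The $R_k$ are independent, so symmetrization and Doob's inequality give $EU^2\le C/K$. Charge each misordered pair to the member with the larger $\xi$. The sum in (10) is then at most

$$\sum_j2\xi_j\,\#\{k:|R_k-R_j|\le2\xi_j\}\le2K\sum_j\xi_j(C\xi_j+U),$$

which proves claim 3. ∎

## Appendix B. Proof of Theorem 2: The Identity

First let $\tau>0$. Let $N(H,H')$ be the right side of (2) with $dH(\mu')$ replaced by $dH'(\mu')$, and put $\Gamma=H_1-H_0$. By bilinearity,

$$(R_1-R_0)\bar f+\bar R(f_1-f_0)=R_1f_1-R_0f_0=N(\bar H,\Gamma)+N(\Gamma,\bar H).\tag{11}$$

Since $\Delta_k(x)=\int\Phi\{(x-\mu)/\kappa_k\}\,d\Gamma(\mu)$,

$$N(\bar H,\Gamma)=\int\phi_{s_k}(y-\mu)\,\Delta_k(m(\mu))\,d\bar H(\mu).$$

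For the other term we use the symmetry

$$\phi_{s_k}(y-\mu)\,\phi_{\kappa_k}(m(\mu)-t)=\phi_{s_k}(y-t)\,\phi_{\kappa_k}(m(t)-\mu).$$

It holds because both sides are the bivariate normal density of $(\mu,t)$ with means $y$, variances $s_k^2$ and correlation $1-B_k$. Integrate it over $t>\mu'$ and against $d\Gamma(\mu)$, and then integrate by parts:

$$\begin{aligned}N(\Gamma,\delta_{\mu'})&=\int_{\mu'}^\infty\phi_{s_k}(y-t)\,\Delta_k'(m(t))\,dt\\&=\frac1{1-B_k}\Big\{-\phi_{s_k}(y-\mu')\Delta_k(m(\mu'))+\int_{\mu'}^\infty\phi_{s_k}'(y-t)\Delta_k(m(t))\,dt\Big\}.\end{aligned}$$

Letting $\mu'\to-\infty$ shows that the last integral, taken over the whole line, equals $(1-B_k)(f_1-f_0)$. Hence

$$N(\Gamma,\delta_{\mu'})=\frac{J(\mu')-\phi_{s_k}(y-\mu')\Delta_k(m(\mu'))}{1-B_k}+I(\mu'\le y)(f_1-f_0).$$

Integrate against $\bar H$ and substitute in (11). Since $1/(1-B_k)=s_k^2/\sigma_k^2=1+\tau^2/\sigma_k^2$, this gives (3). The case $\tau=0$ follows by dominated convergence as $\tau\downarrow0$ with $H_0,H_1$ fixed.

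The function $\phi_{s_k}'(y-t)$ has constant sign on the half-line defining $J$, which gives the first bound in (4). For the second, integrate by parts once more and use

$$\Big|\int_\mu^t\Delta_k(m(u))\,du\Big|\le C(1+|t-\mu|)\|\Delta_k\|_*,$$

together with $\int_x^\infty(1+u-x)|\phi_{s_k}''(u)|\,du\le C(1+x)\phi_{s_k}(x)$ for $x\ge0$. ∎

## Appendix C. Proof of Theorem 3: Upper Bounds

We first convert the distances of Section 3.2 into bounds on the terms of (3). For $\tau>0$, all constants are uniform over compact subsets of $(0,\infty)$.

**Lemma 2.** *Let $G_0,G_1\in\mathcal G_\tau$ and $Z=1+\sqrt n\,D_\tau(F_{G_0},F_{G_1})$. If $\tau>0$, then $\|\Delta_k\|_\infty\le CZn^{-\alpha/2}/\log n$ for every $k$. If $\tau=0$, then $\|\Delta_k\|_*\le C/\sqrt{\log n}+CZn^{-1/4}$.*

*Proof.* Because $\lambda_k\ge\lambda$, it suffices to treat $\Delta=(G_1-G_0)*\phi_\lambda$. Write $\Omega=\Omega_\tau$ and $u=|\varphi_{G_1}-\varphi_{G_0}|$. Take a smooth even function $0\le\chi\le1$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Split $\Delta$ using the Fourier multipliers $\chi$ and $1-\chi$.

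The low-frequency part is the difference of the distribution functions of $F_{G_1}$ and $F_{G_0}$, convolved with the kernel whose transform is $\chi(\omega)e^{(\sigma_*^2-\lambda^2)\omega^2/2}$. That kernel has bounded $L^1$ norm. This part is therefore at most $Cd_1\le CZ\sqrt{\log n/n}$, which is negligible.

Let $\tau>0$. The high-frequency part is at most

$$C\int_1^\infty u(\omega)\,e^{-\lambda^2\omega^2/2}\,\frac{d\omega}\omega .$$

We have $u\le2e^{-\tau^2\omega^2/2}$ and $\kappa^2\Omega^2=\alpha\log n$, so the range $\omega>\Omega$ contributes at most $Cn^{-\alpha/2}/\Omega^2$.

On $[1,\Omega]$ we have $u\le Ce^{\underline\sigma^2\omega^2/2}|\varphi_{F_{G_1}}-\varphi_{F_{G_0}}|$. Put $b=\underline\sigma^2-\lambda^2=(1-\alpha)s^2$ and $t=\Omega(\Omega-\omega)$. Then $\omega^2\le\Omega^2-t$ and $\Omega/\omega\le1+t$. By the Cauchy–Schwarz inequality, this range contributes at most

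$$Cd_{2,\tau}\Big\{\int_1^\Omega\frac{e^{b\omega^2}(1+t)^2}{\omega^2\,\Omega}\,d\omega\Big\}^{1/2}\le Cd_{2,\tau}\Big\{\frac{n^{1-\alpha}}{\Omega^4}\int_0^\infty(1+t)^4e^{-bt}\,dt\Big\}^{1/2}\le\frac{CZn^{-\alpha/2}}{\Omega^2}.$$

Let $\tau=0$. By Plancherel's theorem, the integral of the high-frequency part over any bounded interval is at most $C\int_1^\infty u(\omega)\omega^{-2}d\omega$. The range $\omega>\Omega/2$ contributes at most $C/\Omega$. On $[1,\Omega/2]$ we have $e^{\sigma_*^2\omega^2/2}\le Cn^{1/8}$, and the weight in $d_{2,0}$ is at least $c\Omega^{-3}$. That range contributes at most $CZn^{-3/8}\Omega^{3/2}$. ∎

**Lemma 3.** *Fix $0<\eta<1$ and $C_1>0$, and put $\varepsilon=K^\eta/\sqrt n$. For large $K$, if $d_1(F_{G_0},F_{G_1})\le C_1\log K/\sqrt n$, then for all $k$, all $y$, and $i\in\{0,2\}$,*

$$\big|\partial_y^i(f_k^{G_1}-f_k^{G_0})(y)\big|\le\varepsilon\Big\{\sqrt{f_k^{G_0}(y)}+\varepsilon\Big\}.$$

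*Proof.* It suffices to treat $\sigma_k=\underline\sigma$, since larger values follow by convolution and Jensen's inequality. Let $f$ be the density of $G_0*N(0,\underline\sigma^2)$. Put $a^2=3/(\eta\underline\sigma^2)$ and $W=C_2\sqrt{\log K}$, and define a kernel $\psi$ by its Fourier transform

$$\hat\psi(\omega)=e^{\omega^2/(2\log K)}\int_{-W}^W\phi_a(\omega-u)\,du .$$

For $C_2$ large, Fourier inversion shows that $\psi*\phi_{\sigma_*}-\phi_{\underline\sigma}$ and its second derivative are bounded by $1/K$.

For $|u|\le W$, the function $e^{\omega^2/(2\log K)}\phi_a(\omega-u)$ is a bounded multiple of a normal density in $\omega$, with mean $O(W)$ and variance in $[a^2,2a^2]$. Consequently

$$|\psi^{(j)}(z)|\le CW^4e^{-a^2z^2/3},\qquad j\le3 .$$

Let $I_z$ be the interval between $y$ and $y+z$, and write $d=C_1\log K/\sqrt n$. Integration by parts and the definition of $d_1$ give

$$\begin{aligned}\big|\partial_y^i(f_k^{G_1}-f_k^{G_0})(y)\big|&\le\frac2K+\int|\psi^{(i+1)}(z)|\,|F_{G_1}(I_z)-F_{G_0}(I_z)|\,dz\\&\le\frac2K+d\int|\psi^{(i+1)}(z)|\,\big\{2\sqrt{F_{G_0}(I_z)}+d\big\}\,dz .\end{aligned}$$

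The inequality $(x+z)^2\ge(1-\eta/2)x^2-2z^2/\eta$ shows that, for large $K$,

$$\phi_{\sigma_*}(x+z)\le Ce^{a^2z^2/3}\,\phi_{\underline\sigma}(x)^{1-\eta}.$$

By Jensen's inequality, $F_{G_0}(I_z)\le C|z|e^{a^2z^2/3}f(y)^{1-\eta}$. The bound above is therefore at most

$$2/K+CW^4d\,\{f(y)^{(1-\eta)/2}+d\}.$$

Finally, $f^{(1-\eta)/2}\le K^{\eta/2}(\sqrt f+K^{-1/2})$, and the remaining factor $K^{\eta/2}$ in $\varepsilon$ absorbs the logarithms. ∎

**Proof of Theorem 3.**

*Step 1: accuracy of the fit.* We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). For intervals, they state that with probability at least $1-2n^{-2}$,

$$|F_n(I)-F_G(I)|\le C\big[\max\{F_n(I),F_G(I)\}\log n/n\big]^{1/2}\quad\text{for all }I .$$

This implies $d_1(F_n,F_G)\le C\sqrt{\log n/n}$.

Since $E|\varphi_{F_n}-\varphi_{F_G}|^2\le1/n$, we have $E\,d_{2,\tau}(F_n,F_G)^2\le1/n$. All the weights are bounded by $\Omega_0$ and supported in $[0,\Omega_0]$, so $E\sup_td_{2,t}(F_n,F_G)\le\Omega_0/\sqrt n$. Changing one observation moves this supremum by at most $2/n$. By McDiarmid's inequality, it is at most $(2+1/\underline\sigma)\sqrt{\log n/n}$ with probability at least $1-n^{-2}$.

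Let $\mathcal E$ be the event that both probability bounds hold. Then $P(\mathcal E^c)\le3/K$.

Consider first the procedure with $\tau$ known. Take $G_0=G$ and $G_1=\hat G$ in the lemmas. The modification (5) changes the prior by at most $1/K$ in total variation, so the triangle inequality gives $Z\le C+2\sqrt n\,D_\tau(F_n,F_G)$. Therefore

$$E(Z^2;\mathcal E)\le C,\qquad Z\le C\sqrt{\log n}\ \text{ on }\mathcal E.\tag{12}$$

In particular, Lemma 3 applies on $\mathcal E$. We take $\eta=(1-\alpha)/8$, so that $\varepsilon^2\le n^{-(1+\alpha)/2}$ by (D1).

*Step 2: localization.* This step replaces a tail condition. Let $L=\log K$ and $\pi(y)=F_G([y-2L,y+2L])$. Then $\pi\le1$ and $\int\pi=4L$.

For any $G'\in\mathcal G_\tau$ with mixing distribution $H'$, both $G'(x)$ and $H'((-\infty,x])$ lie between $F_{G'}(x-L)-1/K$ and $F_{G'}(x+L)+1/K$.

Let $q_k=P(|\theta_k-Y_k|>L\mid Y_k)$ under $G$, so that $Eq_k^2\le1/K$. The same posterior probability under $\hat G$ is at most $1/K$, because (5) ensures $f_k^{\hat G}(Y_k)\ge K^{-3}$. Put $\zeta_k=2d_1(F_G,F_{\hat G})+q_k+2/K$. It follows that the four numbers

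$$R_k^G(Y_k),\qquad S_k,\qquad H((-\infty,Y_k]),\qquad\hat H((-\infty,Y_k])$$

all lie in one interval of length $\pi(Y_k)+2\zeta_k$. Here $\hat H$ is the mixing distribution of $\hat G$. By (12), $E(\zeta_k^2;\mathcal E)\le C(\log K)^2/n$.

*Step 3: error of the scores.* Work on $\mathcal E$, and write $f=f_k^G(Y_k)$.

If $f<\varepsilon^2$, Step 2 gives $|S_k-R_k^G(Y_k)|\le\pi(Y_k)\varepsilon/\sqrt f+2\zeta_k$.

If $f\ge\varepsilon^2$, Lemma 3 gives

$$\big|\partial_y^i(f_k^{\hat G}-f_k^G)(Y_k)\big|/\bar f\le4\varepsilon/\sqrt f\le4,\qquad i\in\{0,2\}.\tag{13}$$

In this case we apply (3), using Step 2 for its last term and (4) for the other two.

In both cases we obtain

$$|S_k-R_k^G(Y_k)|\le\frac{4\varepsilon\,\pi(Y_k)}{\sqrt f}+8\zeta_k+T_k,\tag{14}$$

where

$$T_k=\begin{cases}C\|\Delta_k\|_\infty,&\tau>0,\\ C\|\Delta_k\|_*\{1+E(e_k^2\mid Y_k)\}^{1/2},&\tau=0.\end{cases}$$

To verify the form of $T_k$ for $\tau=0$, note that for every prior $G'$,

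$$\int(y-\mu)^2\phi_{\sigma_k}(y-\mu)\,dG'(\mu)=\sigma_k^4(f_k^{G'})''(y)+\sigma_k^2f_k^{G'}(y).$$

By (13), the posterior mean of $(Y_k-\mu)^2$ under $\bar H$ is then at most $2E(e_k^2\mid Y_k)+C$. The Cauchy–Schwarz inequality gives the stated $T_k$.

Now $E\{\pi(Y_k)^2/f_k^G(Y_k)\}=\int\pi^2\le4L$. The first two terms of (14) therefore have mean square $O(n^{-(1+\alpha)/2}\log K)$ on $\mathcal E$. Lemma 2 and (12) give

$$\frac1K\sum_kE\{S_k-R_k^G(Y_k)\}^2\le\begin{cases}Cn^{-\alpha}/(\log K)^2,&\tau>0,\\ C/\log K,&\tau=0.\end{cases}\tag{15}$$

Lemma 1 and (9) convert (15) into the stated regret bounds.

*Step 4: adaptation.* Let $t^2$ be the largest grid value not exceeding $\tau^2$. On $\mathcal E$, the true prior belongs to $\mathcal G_t$ and satisfies (6) with strict inequality. Hence $\hat\tau\ge t$, both $G$ and $\hat G$ belong to $\mathcal G_t$, and $\sqrt n\,D_t(F_G,F_{\hat G})\le C\sqrt{\log n}$.

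Steps 2 and 3 apply with $t$ in place of $\tau$, using only the second bound in (12). For $\tau>0$ this multiplies (15) by $\log n$, and for $\tau=0$ it changes nothing. Replacing $\tau$ by $t$ changes $\alpha$ by $O(1/\log n)$, and so changes $n^{-\alpha}$ by a bounded factor. ∎

## Appendix D. Proof of Theorem 1: Lower Bounds

The upper bounds follow from Theorem 3. Superscripts $\pm$ refer to two priors $G_\pm$.

**Lemma 4.** *Fix $M>0$ and $0<a<1/2$, and let $\delta\ge K^{-a}$. Suppose that, for every $k$, the squared Hellinger distance between $f_k^+$ and $f_k^-$ is at most $C/K$, and $f_k^\pm\ge c$ on $[-M,M]$.*

*(i) Suppose that for each of $n'$ units, $|R_k^+-R_k^-|\ge\delta$ on a subset of $[-M,M]$ of measure at least $c$. Then any percentile estimates have regret at least $c(n'/K)\delta^2$ under one of $G_\pm$.*

*(ii) Suppose that for each of $N'$ pairs there is a subset of $[-M,M]^2$, of area at least $\ell\ge1/K$, on which $R_j^+(y)-R_k^+(y')$ and $R_j^-(y)-R_k^-(y')$ have opposite signs and modulus at least $\delta$. Then any integer ranking has regret at least $c(N'/K^2)\ell\delta$ under one of $G_\pm$.*

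*Proof.* Let $Q$ be the measure whose density is the minimum of the two densities of $\mathbf Y$. The Hellinger affinity of any subvector is at least $(1-C/K)^K\ge c$. The minimum of two densities has mass at least half their squared affinity. Since a minimum of products is at least the product of the minima,

$$Q\{(Y_j,Y_k)\in E\}\ge c\,\mathrm{area}(E)\qquad\text{for }E\subset[-M,M]^2,$$

and similarly for a single coordinate.

By (9) with $q$ large, the event that $|\mathrm{PEP}_k^\pm-R_k^\pm(Y_k)|>\delta/4$ for some $k$ and some sign has $Q$-measure $O(K^{-2})$. Discard this event.

On the sets in (i), the squared distances from $A_k$ to $\mathrm{PEP}_k^+$ and $\mathrm{PEP}_k^-$ sum to at least $\delta^2/8$. On the sets in (ii), either ordering of the pair contributes at least $\delta/2$ to the sum in (10) under one of the priors. Add the two posterior regrets and integrate against $Q$. ∎

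### D.1 The Case $\tau>0$

Use the priors (7), with $\epsilon$ fixed or equal to a power of $1/\log K$. For $t>0$, put

$$w_t^2=\Omega^2+t^2,\qquad r_t=\Omega^2/w_t^2,\qquad b_t=e^{-r_tt^2\Omega^2/2}.$$

For bounded $t$ we have $b_t\asymp e^{-t^2\Omega^2/2}$. Normal conjugacy gives

$$\{(H_+-H_-)*\phi_t\}(x)=2\epsilon\,b_t\,\phi_{w_t}(x)\sin(r_t\Omega x).\tag{16}$$

Take $t=s_k$. Since $\bar f\ge\epsilon\phi_{w_t}$, we get $|f_k^+-f_k^-|/\bar f\le CK^{-1/2}$ everywhere. The Hellinger condition of Lemma 4 follows. The atom of $H_\pm$ gives $f_k^\pm\ge c$ on any fixed interval $[-M,M]$.

Next take $t=\kappa_k$, so that (16) equals $\Delta_k'$. Put $\delta_k=2\epsilon b_{\kappa_k}/\Omega^2$. Two integrations by parts give, uniformly in $x$,

$$\Delta_k(x)=-\delta_k\big\{\phi_1(x/w_{\kappa_k})\cos(r_{\kappa_k}\Omega x)+O(\Omega^{-2})\big\}.$$

In particular, $\|\Delta_k\|_*\le C\delta_k/\Omega$. The same calculation with $t=\tau$ gives $\|G_+-G_-\|_\infty\asymp\epsilon K^{-B/2}/\log K$, which proves the last claim of Section 4.1.

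For $|y|\le M$, the posterior under $\bar H$ puts mass $1-O(1/\Omega)$ on $\mu=0$. Theorem 2 therefore yields

$$R_k^+(y)-R_k^-(y)=\frac{\tau^2\delta_k}{\sigma_k^2\sqrt{2\pi}}\big\{\cos(r_{\kappa_k}B_k\Omega y)+O(\Omega^{-1})\big\}+O(K^{-1/2}).\tag{17}$$

For $j\in\mathcal S$ we have $\kappa_j^2=\kappa^2+O(1/\log K)$, so $\delta_j\asymp\epsilon K^{-\alpha/2}/\log K$. Let $\delta=c\,\epsilon K^{-\alpha/2}/\log K$ with $c$ small. By (17), $|R_j^+-R_j^-|\ge4\delta$ on a set $E_j\subset[-1,1]$ of measure at least one. Lemma 4(i) gives the lower bound $c(n/K)\delta^2$ for percentile estimates.

Now assume (D2). At least $\gamma K$ units then have $\sigma_k\ge\underline\sigma+\gamma$. For such units $\kappa_k^2\ge\kappa^2+c$, and (17) gives $R_k^+-R_k^-=o(\delta)$ on $[-M,M]$.

For all units, uniformly on $[-M,M]$,

$$R_k^\pm(y)=\epsilon/2+(1-\epsilon)\,\Phi(B_ky/\kappa_k)+o(1),\qquad|(R_k^\pm)'(y)|\le C/f_k^\pm(y)\le C .$$

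The ratios $B_k/\kappa_k$ are bounded above and below. We can thus fix $M$ so that, for every $y\in E_j$, the midpoint of $R_j^+(y)$ and $R_j^-(y)$ equals $R_k^+(y_0)$ for some $|y_0|\le M-1$.

If $\sigma_k\ge\underline\sigma+\gamma$ and $|y'-y_0|\le c\delta$, both $R_k^+(y')$ and $R_k^-(y')$ are within $\delta$ of that midpoint. Hence Lemma 4(ii) applies with $\ell=c\delta$ and $N'\ge\gamma nK$. It gives the lower bound $c(n/K)\delta^2$ for integer rankings. Taking $\epsilon=1/2$ proves part (a).

### D.2 The Case $\tau=0$

Use the priors (8). A suitable $g_-$ is the normalized square of a real even Schwartz function whose transform is supported in $[-1/2,1/2]$.

Let $\varphi_\pm$ be the characteristic functions of $X_\pm$. Their difference is smooth and supported in $1\le|\omega|\le3$. The transform of $f_k^+-f_k^-$ is therefore supported in $1/h\le|\omega|\le3/h$, where it and its derivative are $O(h^{-1}K^{-2})$. The inequality $\|u\|_1\le C(\|\hat u\|_2+\|\hat u'\|_2)$ gives $\|f_k^+-f_k^-\|_1\le1/K$. Also $f_k^\pm\ge c$ on fixed intervals, so Lemma 4 is available.

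Let $F_\pm$ be the distribution function of $X_\pm$, and put

$$a_\pm=E\big[X_\pm\{F_\pm(X_\pm)-\tfrac12\}\big]=\tfrac14E|X_\pm-X_\pm'|=\frac1{4\pi}\int\frac{1-|\varphi_\pm(\omega)|^2}{\omega^2}\,d\omega .$$

The supports of $\varphi_-$ and $\varphi_+-\varphi_-$ do not overlap, so $|\varphi_+|^2=|\varphi_-|^2+|\varphi_+-\varphi_-|^2$. Hence $0<a_+<a_-$.

Let $\Lambda(\theta)=\phi_{\sigma_k}(y-\theta)/\phi_{\sigma_k}(y)$. Because $E\,G_\pm(\theta)=1/2$,

$$R_k^\pm(y)-\tfrac12=\frac{E\big[\{G_\pm(\theta)-\frac12\}\{\Lambda(\theta)-1\}\big]}{E\Lambda(\theta)}.$$

For bounded $y$ we have $\Lambda(\theta)=1+y\theta/\sigma_k^2+O(\theta^2)$. Moreover, $G_\pm(hx)=F_\pm(x)+O(h)$ and $G_\pm(1)=1-O(h)$. It follows that

$$R_k^\pm(y)=\tfrac12+h\,V_{\sigma_k}^\pm(y)+O(h^2),\qquad V_\sigma^\pm(y)=\frac{a_\pm y}{\sigma^2}+\frac{e^{(y-1/2)/\sigma^2}-1}2 .$$

Thus $|R_k^+-R_k^-|\ge ch$ on $[1/2,1]$ for every unit. Lemma 4(i) gives the bound $ch^2\asymp1/\log K$.

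For integer rankings, let $\bar V=(V^++V^-)/2$. This is an increasing bijection of $\mathbb R$ for each $\sigma$. Given $|\sigma-\sigma'|\ge\gamma$, let $y'$ solve $\bar V_{\sigma'}(y')=\bar V_\sigma(0)$. Since $\bar V_\sigma(0)$ is strictly increasing in $\sigma$, we have $y'\ne0$. By compactness, $c\le|y'|\le C$. At this point,

$$V_{\sigma'}^\pm(y')-V_\sigma^\pm(0)=\pm\frac{(a_+-a_-)\,y'}{2\sigma'^2}.$$

By uniform continuity, the two differences keep opposite signs and stay bounded away from zero on a square of fixed size around $(0,y')$. Lemma 4(ii) applies with $\delta=ch$, $\ell=c$ and $N'\ge\gamma K^2$. It gives the bound $ch\asymp1/\sqrt{\log K}$. ∎

## Appendix E. Proofs of Propositions 1 and 2

### E.1 Proof of Proposition 1

We drop the subscript $k$ and use two known facts about sub-Gaussian priors. With probability tending to one, $\check G$ has at most $C\log K$ atoms (Polyanskiy and Wu, 2020). The Hellinger distance between $f^{\check G}$ and $f^G$ is $O_P(K^{-1/2})$ up to logarithms (Zhang, 2009), so $\|f^{\check G}-f^G\|_1=O_P(K^{-1/3})$.

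Since $\tau>\sigma$, we can fix $b>\sigma$ with $b^2\tau^2/(b^2+\tau^2)\ge\sigma^2$. Let $\psi(y)=\Phi(y/\sqrt{b^2-\sigma^2})$. For any prior $G'$, integration by parts gives

$$\int\psi\,R^{G'}f^{G'}=\int G'(\theta)\,\Phi(\theta/b)\,dG'(\theta)=\tfrac12-\tfrac12\int G'(x)^2\phi_b(x)\,dx .$$

Hence

$$\int\psi\,(R^Gf^G-R^{\check G}f^{\check G})=\tfrac12\int(\check G-G)^2\phi_b+\int(\check G-G)\,G\,\phi_b.\tag{18}$$

On $[-1,1]$, the function $\check G$ is constant on each of at most $1+C\log K$ intervals, of lengths $\ell_i$, while $G$ has slope at least $c$. The first term on the right of (18) is therefore at least $c\sum_i\ell_i^3\ge c/(\log K)^2$.

The skew-normal density $2G\phi_b$ is the convolution of a half-normal density with a normal density of variance $b^2\tau^2/(b^2+\tau^2)$. It is thus $\phi_\sigma$ convolved with a probability measure. So the second term has modulus at most $\|(\check G-G)*\phi_\sigma\|_\infty\le\|f^{\check G}-f^G\|_1$.

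On the left of (18), replacing $f^{\check G}$ by $f^G$ costs $O_P(K^{-1/3})$. The functions $\psi R^G$ and $\psi R^{\check G}$ are nondecreasing with values in $[0,1]$. Replacing $f^G$ by the empirical distribution of the $Y_k$ therefore costs at most twice their Kolmogorov distance, which is $O_P(K^{-1/2})$.

With probability tending to one, it follows that

$$\frac1K\sum_k|R^{\check G}(Y_k)-R^G(Y_k)|\ge\frac c{(\log K)^2}.$$

The result follows from (9) and the Cauchy–Schwarz inequality. ∎

### E.2 Proof of Proposition 2

We use Le Cam's discretization argument. Let $Y_k^0=\theta_k+e_k$. For a lattice point $\mathbf b$ with $\sqrt K\|\mathbf b-\boldsymbol\beta\|\le M$, the residuals are $Y_k^0+z_k$, where $\sum_kz_k^2=O(M^2)$.

By data processing, the law of the residuals has $\chi^2$ divergence at most $\exp(\sum_kz_k^2/\underline\sigma^2)$ from the law of $\mathbf Y^0$. Let $S_k^{\mathbf b}$ be the scores computed from these residuals. Then

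$$K^{-1}\sum_k\{S_k^{\mathbf b}-R_k^G(Y_k^0+z_k)\}^2$$

is $O_P$ of the right side of (15), or of its adaptive version.

Write $f=f_k^G$, $R=R_k^G$ and $N=Rf$, and let a subscript $z$ denote translation by $z$. Then

$$\sqrt f\,|R_z-R|\le2\big|\sqrt{N_z}-\sqrt N\big|+2\big|\sqrt{f_z}-\sqrt f\big|.$$

Both $N$ and $f$ are convolutions of $\phi_{\sigma_k}$ with measures of mass at most one. By convexity of the squared Hellinger distance, each difference on the right has $L^2$ norm at most $C|z|$. Therefore

$$K^{-1}\sum_kE\{R_k^G(Y_k^0+z_k)-R_k^G(Y_k^0)\}^2=O(M^2/K).$$

For each $M$, the number of such lattice points is bounded. The rounded estimator is one of them with limiting probability arbitrarily close to one when $M$ is large. The score bound thus holds in probability for the rounded estimator. Lemma 1, which holds for arbitrary scores, and (9) complete the proof. ∎
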